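# A Short Proof of the ORSg Guarantee for Robust Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the guarantee of Limam and Naouach for ORSg, an algorithm that schedules at most $k$ of $m\ge 2$ sensors with discrete readings when any one sensor may fail. With entropy scaled to $[0,1]$ and $0<\epsilon\le 1$, the worst-case expected entropy collected is at least $(1-1/e)$ times the optimum, minus $\epsilon$, after $O(km\ln m/\epsilon^2)$ evaluations. The algorithm and its constants are unchanged. The proof condenses classical arguments into one greedy recurrence and one Taylor estimate applied to a single weight. We also show that the additive term cannot be dropped for ORSg, and that in the same model a different weight update removes the factor $\ln m$.**

## I. Introduction

A sensor network can save energy by reading a few sensors at a time and inferring the rest. The fewer it reads, the more a failure can cost, so it pays to rotate among several sets of sensors. Limam and Naouach [1] model the choice of a rotation as a zero-sum game. Their main result [1, Theorem 3] is an approximation guarantee for the **ORS**g algorithm, which alternates greedy selection of sensors with a multiplicative update of weights on the possible failures.

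Their proof imports the greedy theorem of Nemhauser, Wolsey and Fisher [2] and Young's primal–dual analysis of the weight update [3]. It then carries the greedy error through the sequence of dual solutions.

In this paper we prove the guarantee directly. Greedy selection keeps the weighted loss below one fixed number $c$ in every round. A failure whose average loss exceeded $c+\epsilon$ would therefore end up holding more than all of the weight. The argument uses only basic properties of entropy and Taylor's formula. Its ingredients are classical, and the simplification lies in how few are needed.

Section II fixes the model and the meaning of the guarantee. Section III describes **ORS**g and contains the whole proof. Section IV adds two complements on which that proof does not depend. Section V credits and compares earlier arguments, and Section VI concludes.

## II. The robust sampling problem

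### A. Problem Modelling

Let $V=\{s_1,\dots,s_m\}$ be the sensors, with $m\ge2$, and fix an integer $1\le k\le m$. The readings $\mathcal X_s$ are discrete random variables with $0<H(\mathcal X_V)<\infty$. A *plan* is a set $A\subseteq V$ with $|A|\le k$. We write $A+s$ for $A\cup\{s\}$ and $A-s$ for $A\setminus\{s\}$.

If the set $A$ is sampled and $s_j$ fails, the *loss* is the scaled uncertainty that remains:

$$\Pi(A,j)=1-\frac{H(\mathcal X_{A-s_j})}{H(\mathcal X_V)}\in[0,1].$$

By the chain rule, adding a sensor $s\notin A$ lowers this loss by $H(\mathcal X_s\mid\mathcal X_{A-s_j})/H(\mathcal X_V)$ if $s\ne s_j$, and by $0$ if $s=s_j$. Conditional entropy is nonnegative and does not increase under further conditioning [4]. Hence we have *diminishing returns*:

> **(D)** The decrease in loss caused by adding $s$ to $A$ is nonnegative and does not grow when $A$ grows.

A *strategy* $x$ is a probability distribution on plans. Its worst-case loss and the optimal loss are

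$$\lambda(x)=\max_j\sum_A x_A\,\Pi(A,j),\qquad \lambda^*=\min_x\lambda(x).$$

### B. The Approximation Guarantee

Put

$$c=\lambda^*+\frac{1-\lambda^*}{e}=\Big(1-\frac1e\Big)\lambda^*+\frac1e\in[0,1].$$

The quantitative form of [1, Theorem 3], inequality (5) there, is

$$\lambda(x)\le c+\epsilon. \tag{1}$$

In terms of the utilities $u(x)=1-\lambda(x)$ and $u^*=1-\lambda^*$, it says that

$$u(x)\ge(1-1/e)\,u^*-\epsilon .$$

So $x$ achieves the fraction $1-1/e-\rho$ of the optimum whenever $\epsilon\le\rho u^*$. The words "constant fraction" in [1] must be read with this additive term, as Section IV-A shows.

The proof in [1] writes $\lambda^*$ as a minimum over single plans. Our minimum over all strategies is no larger, so (1) implies that version too.

## III. The **ORS**g algorithm

### A. The Accelerated Greedy Oracle

Given a probability vector $y$ on failures, define the weighted loss

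$$L(A)=\sum_j y_j\,\Pi(A,j).$$

It inherits (D). The oracle starts from $A=\varnothing$ and, $k$ times, adds a sensor $s\notin A$ of largest *gain* $L(A)-L(A+s)$. This takes at most $k|V|$ evaluations of gains. The gains used in [1] differ from ours by a common positive factor.

The oracle of [1] finds this sensor by Minoux's acceleration [5]. It stores the last computed gain of each sensor, initially $\infty$, and recomputes the largest stored value until the largest one is up to date. By (D), stored values are upper bounds on current gains. The sensor found therefore has the largest gain, and no sensor is evaluated twice in one step.

**Lemma 1.** *For every probability vector $y$, the oracle returns a plan $A$ with $L(A)\le c$.*

*Proof.* The mean of $L$ under an optimal strategy is at most $\lambda^*$, so some plan $O$ has $L(O)\le\lambda^*$.

Consider a greedy step from $A$ to $A'$. If we instead add the at most $k$ sensors of $O\setminus A$ to $A$ one by one, then by (D) each gains at most $L(A)-L(A')$, and the loss falls to $L(A\cup O)\le\lambda^*$. Thus $L(A)-\lambda^*\le k\,(L(A)-L(A'))$, that is,

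$$L(A')-\lambda^*\le(1-1/k)\,\big(L(A)-\lambda^*\big).$$

After $k$ steps, $L-\lambda^*$ is at most $(1-1/k)^k(1-\lambda^*)\le(1-\lambda^*)/e$. □

### B. **ORS**g and Its Guarantee

**Algorithm 1** ORSg$(V,k,\epsilon)$, from [1]

1. Set $\alpha=e^{4\epsilon}-1$, $T=\lceil \ln m/(2\epsilon^2)\rceil$, and $Y_j=1$ for all $j$.
2. For $t=1,\dots,T$:
   - let $A_t$ be the oracle's plan for the vector $y_j=Y_j/\sum_iY_i$;
   - multiply each $Y_j$ by $1+\alpha\,\Pi(A_t,j)$.
3. Return the uniform distribution $x$ on the multiset $\{A_1,\dots,A_T\}$.

As in [1], time is counted in evaluations, with each gain or loss costing one unit.

**Theorem 1** ([1, Theorem 3])**.** *In the model of Section II, for every $\epsilon>0$, **ORS**g returns a strategy $x$ with*

$$\max_j\sum_A x_A\,\Pi(A,j)\le\Big(1-\frac1e\Big)\lambda^*+\frac1e+\epsilon .$$

*It makes at most $(k+1)|V|\,T$ evaluations, which is $O(k|V|\ln m/\epsilon^2)$ for $\epsilon\le1$.*

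*Proof.* For $z\in[0,1]$ let $\psi(r)=\ln(1-z+ze^r)$. Then $\psi(0)=0$, $\psi'(0)=z$, $\psi'\in[0,1]$, and $\psi''=\psi'(1-\psi')\in[0,\tfrac14]$. Taylor's formula at $r=4\epsilon$ gives

$$4\epsilon z\ \le\ \ln(1+\alpha z)\ \le\ 4\epsilon z+2\epsilon^2. \tag{2}$$

Fix a failure $j$. Round $t$ multiplies $Y_j$ by $1+\alpha\Pi(A_t,j)$. It multiplies $\sum_iY_i$ by $1+\alpha L(A_t)$, which is at most $1+\alpha c$ by Lemma 1. By (2), it therefore adds at least

$$4\epsilon\,\big(\Pi(A_t,j)-c\big)-2\epsilon^2$$

to $\ln y_j$. But $y_j$ starts at $1/m$ and never exceeds $1$, so

$$4\epsilon\sum_{t=1}^T\big(\Pi(A_t,j)-c\big)-2\epsilon^2T\ \le\ \ln m\ \le\ 2\epsilon^2T .$$

Hence $\frac1T\sum_t\Pi(A_t,j)\le c+\epsilon$, as claimed. Each round evaluates at most $k|V|$ gains and $|V|$ losses. □

The proof of the loss bound used only $0\le\Pi\le1$ and (D). That bound therefore holds for any $m\ge2$ failure events whose utilities $1-\Pi(\cdot,j)$ are monotone, submodular and valued in $[0,1]$.

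## IV. Complementary results

### A. The Additive Term Is Necessary

**Proposition 1.** *For every $\epsilon>0$ there is an instance with $k=1$ and $u^*>0$ on which **ORS**g returns a strategy of utility $0$.*

*Proof.* Take $m\ge3$ independent readings, with two bits of entropy at $s_1$ and one bit at every other sensor. The gain of $s_i$ is $(1-y_i)H(\mathcal X_{s_i})/(m+1)$, so the oracle picks $s_1$ whenever $y_1<1/2$.

In such a round $L=L(\{s_1\})\ge (m-1)/(m+1)$, and $y_1$ is multiplied by

$$\frac{1+\alpha}{1+\alpha L}\le\frac1L\le e^{2/(m-1)} .$$

For fixed $\epsilon$ we have $T=O(\ln m)$, so we can choose $m$ with $e^{2T/(m-1)}/m<1/2$. By induction, every round then picks $\{s_1\}$, and the failure of $s_1$ leaves utility $0$. The equal mixture of $\{s_2\}$ and $\{s_3\}$ has utility $1/(2m+2)>0$. □

### B. A Variant Without the Logarithm

For single-sensor failures, a change of update rule makes even (2) unnecessary. For the plan $A$ of the current round, let

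$$d_j=\frac{H(\mathcal X_A)-H(\mathcal X_{A-s_j})}{H(\mathcal X_V)}$$

be the damage done by the failure of $s_j$. The variant starts from the uniform vector $y$ and uses the same oracle. After each round it replaces $y$ by the probability vector $y'$ nearest to $y+\epsilon d$ in Euclidean norm. It stops after $T=\lceil1/\epsilon^2\rceil$ rounds and returns the uniform distribution on the plans chosen.

**Theorem 2.** *In the single-failure model of Section II, for $0<\epsilon\le1$, this variant returns a strategy satisfying (1), using $O(k|V|/\epsilon^2)$ evaluations and $\lceil1/\epsilon^2\rceil$ projections.*

*Proof.* If $s_j\notin A$, then $d_j=0$. Otherwise the numerator of $d_j$ is $H(\mathcal X_{s_j}\mid\mathcal X_{A-s_j})$, which is at most the entropy of $\mathcal X_{s_j}$ given only the lower-numbered sensors of $A$. By the chain rule these bounds sum to $H(\mathcal X_A)$. Since $d\ge0$, we get $\|d\|\le\sum_jd_j\le1$.

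Fix $j$ and let $\mathbf 1_j$ be the $j$th unit vector. The difference $\Pi(A,i)-d_i$ does not depend on $i$, so Lemma 1 gives

$$\langle d,\mathbf 1_j-y\rangle=\Pi(A,j)-L(A)\ge\Pi(A,j)-c .$$

Projection onto a closed convex set does not increase the distance to any point of that set. Therefore

$$\|y'-\mathbf 1_j\|^2\le\|y+\epsilon d-\mathbf 1_j\|^2\le\|y-\mathbf 1_j\|^2-2\epsilon\big(\Pi(A,j)-c\big)+\epsilon^2 .$$

The squared distance starts at $1-1/m$ and stays nonnegative. Summing over the rounds gives

$$2\epsilon\sum_{t=1}^T\big(\Pi(A_t,j)-c\big)\le1+\epsilon^2T\le2\epsilon^2T ,$$

which is (1). Each round takes $O(k|V|)$ evaluations and one projection. □

## V. Related Works

The closest earlier analysis is Young's [3], from which **ORS**g takes its update rule and constants. Theorem 1 follows from his Proposition 7.1 together with [2], and this is essentially the route of [1]. Written out, that route has five steps:

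1. Prove the greedy ratio for the weighted utility.
2. Convert it into relative and absolute errors for the loss.
3. Attach a dual solution to every round, and prove an invariant linking the primal value to the average dual value [3, Lemma 6.2]. This uses a convexity inequality and a separate inequality from Hoeffding's bound.
4. Adapt the invariant to an inexact oracle.
5. Compare the average dual value with $\lambda^*$.

Lemma 1 runs the recurrence of [2] directly on the distance to $\lambda^*$. This merges steps 1, 2 and 5 and gives the same target $c$ in every round. The dual sequence, its average and step 4 then disappear. The two scalar inequalities of step 3 become the two sides of one Taylor estimate.

None of these devices originates here. Young uses the fixed target $\lambda^*$ for exact oracles [3, Section 4.2]. The computation behind (2) is Hoeffding's [6]. Following one normalized weight is the point-mass case of the relative-entropy argument of Freund and Schapire [7]. Hellerstein, Lidbetter and Pirutinsky [8] follow one weight against a fixed target with an approximate oracle, for an algorithm with a different step size and stopping rule. The survey [9] covers this family of arguments.

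Krause, Roper and Golovin [10] combined multiplicative weights with greedy responses for adversarial sensing before [1]. Chen, Lucier, Singer and Syrgkanis [11] give a general reduction of the same kind. Its short proof concerns an exponential update and takes the regret bound and the oracle's guarantee as given. Kawase and Sumita [12] discuss the additive error of these methods and obtain a purely multiplicative guarantee by truncating the utilities, which changes the algorithm.

The distance argument in Theorem 2 is Zinkevich's [13]. Adibi, Mokhtari and Hassani [14] alternate gradient and greedy steps under a bound on the gradient, and Kwon and Perchet [15] obtain dimension-free regret for sparse gains. We add only the observation that in this game the relevant vector $d$ has norm at most $1$, by a form of Han's inequality [4].

## VI. Discussion and Conclusion

We have proved the guarantee for **ORS**g with its original constants, against the best mixed strategy, and without invoking an approximation, regret or minimax theorem. It is the shortest complete proof of this statement that we know. Its advantage over the combination of [2] and [3] is that it has fewer steps and fewer auxiliary objects. We have not found a proof for **ORS**g that rests on a different principle. The special structure of single failures enters only in Section IV, where it yields a variant whose schedule length is independent of the number of sensors.
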